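# Cheap Talk in a Multi-Player Resource-Sharing Game with Asymmetric Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers an $m$-player game in which each player picks one resource, and the random reward of a resource is split equally among the players who pick it. Each reward is observed by one player, by all players, or by none. We ask whether selfish players will pass on what they observe when messages are free and unverifiable. The benchmark is the welfare of a planner who pools all observations. Without messages, the players can be held arbitrarily close to a $1/m$ fraction of it. For independent rewards with finite means, we show that one round of private messages always has an exact Nash equilibrium that attains at least $1/12$ of the benchmark. If the privately observed rewards also form $o(m)$ classes, each with one observer and one distribution, then one round of public rankings has an equilibrium that attains $1/2-o(1)$. The constant $1/2$ is optimal. For correlated rewards, no protocol can guarantee more than $2/(m+1)$ in equilibrium, even with a mediator.

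## I. Introduction

The game has $m\ge2$ players and $n$ resources. Resource $k$ carries a non-negative random reward $W_k$. The rewards are independent, with known distributions and finite means. The players simultaneously pick one resource each, and each reward is split equally among those who pick it. Each reward is observed beforehand by one player, by all players, or by none. For $m=2$, this is the game of Wijewardena and Neely [1], whose conclusions propose a multi-player version with disjoint observation sets.

The players in [1] cannot signal to each other. With many players, this can waste almost all of the information. For instance, a radio that senses a wide band may see many good channels, but it can transmit on only one. The other radios must guess. We ask whether the informed radio will tell its rivals where to go, and whether they should believe it.

Three obstacles arise. First, a player who gives away a good resource reveals that it has a better one, and the receiver may go looking for that one instead. Second, a player with nothing to offer may still send a tip in order to draw a rival away. Third, the receiver has observations of its own, so some tips may draw it away more often than others. An arbitrarily small difference of this kind can make the sender lie.

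We show that all three obstacles can be overcome. Our contributions are as follows, where OPT is the expected welfare of a planner who sees every observed reward.

- For independent rewards, one round of private messages has an equilibrium with welfare at least $\mathrm{OPT}/12$ (Theorem 1). It uses no mediator, payments, or verification. For finitely supported rewards, a second round extends this to overlapping observation sets in which no reward has exactly two observers (Corollary 1).
- Suppose in addition that the privately observed rewards form $L\le4m$ classes, each with one observer and one distribution. Then one round of public messages has an equilibrium with welfare at least $\frac12\big(1-\frac12\sqrt{L/m}\big)^2\,\mathrm{OPT}$ (Theorem 2).
- No guarantee can exceed $1/m$ without messages, or $m/(2m-1)$ with them. For correlated rewards, none can exceed $2/(m+1)$, even with a mediator (Theorem 3).

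The positive results concern the best equilibrium. This is unavoidable, since there is always an equilibrium in which all messages are ignored.

### A. Background on Communication and Welfare

The game is a congestion game [3]. The work of [2] treats worst-case utility for many players who observe no rewards before acting. Under complete information, every equilibrium attains half of the optimum [4], and the exact fraction for equal sharing is $m/(2m-1)$; see [5]. Equilibria under partial information were compared with complete-information benchmarks in [6].

The closest work is that of Fujii [7], who bounds the welfare of Bayesian valid utility games with and without mediators. For independent types, the guarantee there is $1/2$ even without communication. In that model, a type determines only the player's own available actions. Here, a player's observations also determine the value of its opponents' actions, and the usual argument gives only $1/(2m)$ (Section V). The work of [8] studies the disclosure of resource values by a system operator who does not compete for them.

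Cheap talk was introduced in [9]. Conditions under which strategic players can transmit any information are studied in [10], [11]. We borrow two ideas from this literature. Rankings can be credible when values are not [12], and messages become credible when they are adjusted to be equally attractive to the sender [13], [14]. To our knowledge, no earlier result gives a constant fraction of the pooled-information optimum in the present game.

### B. Notation

We write $[a:b]$ for $\{a,\dots,b\}$, $x^+$ for $\max\{x,0\}$, and $\mathbf 1_G$ for the indicator of an event $G$.

## II. Formulation

Let $\mathcal A_i$ be the set of resources observed only by player $i$, and let $\boldsymbol X_i=\{W_k;k\in\mathcal A_i\}$. Let $\mathcal A_0$ contain the remaining resources. As in [1], we condition throughout on the commonly observed rewards. Replacing each unobserved reward by its mean changes no expected utility. Hence, we take $W_k$ to be constant for $k\in\mathcal A_0$.

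If $N_k$ players pick resource $k$, each receives $W_k/N_k$. The *welfare* SW is the sum of the expected utilities. Thus,

$$\mathrm{SW}=\mathbb E\Big\{\sum_k W_k\mathbf 1_{\{N_k\ge1\}}\Big\},\qquad \mathrm{OPT}=\mathbb E\Big\{\max_{|\mathcal S|\le m}\sum_{k\in\mathcal S}W_k\Big\}.$$

A *protocol* lets the players exchange messages after they observe and before they choose. It may involve a mediator who has no information of its own. Messages do not enter the utilities or restrict the choices, and the messages available to a player do not depend on its observations. The game without messages is the *silent game*.

An *equilibrium* is a strategy profile in which no player can raise its expected utility by changing its messages, its choice, or both. An equilibrium of the silent game gives an equilibrium of any protocol, in which all players send fixed messages and ignore what they receive.

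## III. Private Tips for General Independent Rewards

**Theorem 1.** *For the game of Section II, at least one of the following holds.*

1. *Every equilibrium of the silent game has welfare at least $\mathrm{OPT}/12$.*
2. *One round of private messages has an equilibrium in which every player has expected utility at least $\mathrm{OPT}/(12m)$.*

*In particular, one round of private messages always has an equilibrium with welfare at least $\mathrm{OPT}/12$.*

We may assume $\mathrm{OPT}>0$. Define $\beta=\mathrm{OPT}/(12m)$. We first solve an auxiliary game in which players can buy access to a sure payoff. We then replace the sure payoff by a tip of exactly the same value. Finally, we show that silence is good enough whenever there are too few tips.

### A. The auxiliary game

Modify the silent game as follows. Before observing anything, a player may pay a fee of $2\beta$. This gives it an extra option $*$, which pays $3\beta$ regardless of the other players. The players who pay are *followers* and form the set $\mathcal F$. The others are *leaders*. The fee is only a device for selecting the followers.

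Fix the strategies of the opponents of player $i$. By independence, given $\boldsymbol X_i$, a resource $k\in\mathcal A_i$ is worth $c_{ik}W_k$ to player $i$, for a constant $c_{ik}>0$. A resource $k\notin\mathcal A_i$ is worth a constant $y_{ik}$.

Hence, player $i$ has a best response that uses just one option $b_i$ outside $\mathcal A_i$, which we call its *fallback*. This response picks the largest among positive multiples of the rewards in $\mathcal A_i$ and one constant representing $b_i$, with ties broken in a fixed order. Following [1], we call such a rule a *threshold strategy*. A leader with $\mathcal A_i=[1:n]$ has no fallback.

**Lemma 1.** *The silent game has an equilibrium. The auxiliary game has an equilibrium in threshold strategies, with the following properties.*

1. *Every player's expected payoff, net of the fee, is at least $\beta$.*
2. *Every follower $j$ has fallback $*$ and uses it with probability at least $2/3$. Moreover, $y_{jk}\le\beta$ for all $k\notin\mathcal A_j$.*

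*Proof:* Let $N_*$ be the number of players who pick $*$. Consider the Rosenthal potential [3]

$$\Phi=\mathbb E\Big\{\sum_kW_k\sum_{s=1}^{N_k}\frac1s+3\beta N_*\Big\}-2\beta|\mathcal F|.$$

A unilateral change of strategy changes $\Phi$ and the deviator's payoff by the same amount.

Let $\alpha_i$ denote the choice of player $i$. For fixed $\mathcal F$, independence makes $\Phi$ a polynomial in the quantities $\Pr\{\alpha_i=k\}$ and, for $k\in\mathcal A_i$, $\mathbb E\{W_k\mathbf 1_{\{\alpha_i=k\}}\}$. These are weak-star continuous functions of the conditional choice probabilities, which form a weak-star compact set. Hence, $\Phi$ has a maximizer, and every maximizer is an equilibrium. Restricting to $\mathcal F=\emptyset$ gives an equilibrium of the silent game.

Start from a maximizer and, keeping $\mathcal F$ fixed, replace the strategies one at a time by threshold best responses. The profile remains a maximizer.

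Part 1 holds because a player can pay the fee and always pick $*$. For part 2, let $d_j=\Pr\{\alpha_j=*\}$. Follower $j$ could save the fee and use a fixed resource in place of $*$. Hence, $3\beta d_j\ge2\beta$. Taking that resource to be $k\notin\mathcal A_j$ gives $d_j(3\beta-y_{jk})\ge2\beta$, so $y_{jk}\le\beta$. ∎

From now on, $\alpha_i$, $b_i$, $c_{ik}$, and $y_{ik}$ refer to this equilibrium. If $\mathcal F=\emptyset$, it is an equilibrium of the silent game, and statement 2 of Theorem 1 holds. Hence, assume $\mathcal F\ne\emptyset$.

### B. Constructing a tip

Let $\mathcal D$ be the set of the leaders' fallbacks. A resource in $\mathcal A_i\setminus\mathcal D$ is never picked by a player other than $i$. For a leader $i$ and $k\in\mathcal A_i\setminus\mathcal D$, Lemma 1-2 therefore gives

$$\mathbb E\{W_k\mathbf 1_{\{\alpha_i\ne k\}}\}\le\beta. \tag{1}$$

For such $k$, define

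$$\pi_k=\Pr\{W_k>4\beta\},\qquad v_k=\mathbb E\{W_k\mathbf 1_{\{W_k>4\beta,\ \alpha_i\ne k\}}\},\qquad r_k=\Big(\frac{v_k}{4\beta}-\pi_k\Big)^+.$$

Notice that $r_k\le1/4$ by (1). A *bundle* of leader $i$ is a set $\mathcal H\subseteq\mathcal A_i\setminus\mathcal D$ with $\sum_{k\in\mathcal H}r_k\ge1$, in which every $k$ satisfies $r_k>0$ and

$$\Pr\{\alpha_i=k\}\le\tfrac12\Pr\{\alpha_i\in\mathcal A_i\}. \tag{2}$$

The following lemma is the main step. It turns a bundle into a tip that has a fixed value and reveals little else.

**Lemma 2.** *Let $\mathcal H$ be a bundle of leader $i$. Using $\boldsymbol X_i$ and private randomness, player $i$ can generate $K\in\mathcal H$, taking each value with positive probability, such that:*

1. *$K\ne\alpha_i$.*
2. *$K$ is independent of the event $\{\alpha_i\in\mathcal A_i\}$.*
3. *$\mathbb E\{W_k\mid K=k\}=3\beta$ for all $k\in\mathcal H$.*
4. *For all $k\in\mathcal H$, all $l\in\mathcal A_i\setminus\{k\}$, and every function $\phi\ge0$,*
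$$\mathbb E\{W_l\,\phi(\alpha_i)\mid K=k\}\le\tfrac83\,\mathbb E\{W_l\,\phi(\alpha_i)\}.$$

*Proof:* See Appendix A. ∎

### C. The case of many bundles

**Lemma 3.** *If there are $|\mathcal F|$ disjoint bundles, then statement 2 of Theorem 1 holds.*

*Proof:* Assign one bundle to each follower $j$. The leader who owns it privately sends $j$ a tip $K_j$ generated by Lemma 2. The follower reads any message outside the bundle as a fixed element of the bundle. All other messages are fixed and ignored. Every player then uses its auxiliary strategy, except that follower $j$ picks $K_j$ in place of $*$.

Whether a follower uses its tip does not depend on the message. Hence, whatever a deviator sends, it faces at least as many opponents on every resource as in the auxiliary game.

Consider a leader $i$. It learns nothing from the messages, so no deviation earns more than its auxiliary equilibrium payoff. It earns exactly that payoff by conforming. Indeed, its choice lies in $\mathcal D\cup\mathcal A_i$, no tip lies in $\mathcal D$, and the tips in $\mathcal A_i$ avoid $\alpha_i$.

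Now consider a follower $j$ with leader $i$. By Lemma 2-2, $K_j$ is independent of the collection formed by $\mathbf 1_{\{\alpha_i\in\mathcal A_i\}}$ and the observations of all players other than $i$. This collection determines the reward and the auxiliary load of every resource outside $\mathcal A_i$. Given $\boldsymbol X_j$ and $K_j=k$, the value of a resource $l$ to player $j$ is therefore as follows.

- If $l=k$, no opponent picks $l$, since $k\notin\mathcal D$, $k\ne\alpha_i$, and the bundles are disjoint. The value is $3\beta$ by Lemma 2-3.
- If $l\in\mathcal A_j$, no tip equals $l$. The value is $c_{jl}W_l$.
- If $l\notin\mathcal A_i\cup\mathcal A_j$, the value is at most $y_{jl}\le\beta$.
- If $l\in\mathcal A_i\setminus\{k\}$, average the auxiliary utility of $l$ over the observations of the players other than $i$ and $j$. The result has the form $W_l\phi(\alpha_i)$ and has mean $y_{jl}$. By Lemma 2-4, the value is at most $8\beta/3<3\beta$.

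Thus, follower $j$ faces the same comparison between $\mathcal A_j$ and a sure $3\beta$ as in the auxiliary game, and its strategy is a best response. No fee is actually paid, so Lemma 1-1 gives every player at least $\beta$. ∎

### D. The case of few bundles

**Lemma 4.** *If there are not $|\mathcal F|$ disjoint bundles, then every equilibrium of the silent game satisfies $\mathrm{OPT}\le9m\beta+3\,\mathrm{SW}$.*

*Proof:* Each leader has at most one resource that violates (2). Set it aside, and greedily group the leader's other resources with $r_k>0$ into bundles. Since $r_k\le1/4$, each bundle has $\sum r_k\le5/4$. The resources left over, including the one set aside, also have $\sum r_k\le5/4$. There are $m-|\mathcal F|$ leaders and fewer than $|\mathcal F|$ bundles. Setting $r_k=0$ where it is undefined, we obtain

$$\sum_kr_k\le\frac{5m}{4}. \tag{3}$$

Define the events

$$G_k=\begin{cases}\text{the sure event}&\text{if }k\in\mathcal D,\\ \emptyset&\text{if }k\in\mathcal A_0\setminus\mathcal D,\\ \{\alpha_i=k\}&\text{if }k\in\mathcal A_i\setminus\mathcal D\text{ for a leader }i,\\ \{W_k>4\beta\}&\text{if }k\in\mathcal A_j\setminus\mathcal D\text{ for a follower }j.\end{cases}$$

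In every case, $\mathbb E\{(W_k-4\beta)^+\}\le4\beta r_k+\mathbb E\{W_k\mathbf 1_{G_k}\}$. In the second case, this holds because nobody picks $k$, so $W_k\le\beta$ by Lemma 1-2. In the third, it follows from the definition of $r_k$. The other two are immediate. Hence,

$$\mathrm{OPT}\le_{(a)}4m\beta+\sum_k\mathbb E\{(W_k-4\beta)^+\}\le_{(b)}9m\beta+\sum_k\mathbb E\{W_k\mathbf 1_{G_k}\}, \tag{4}$$

where (a) uses $W_k\le4\beta+(W_k-4\beta)^+$, as in proofs of prophet inequalities [15], and (b) uses (3).

Now take any equilibrium of the silent game, with expected utilities $u_1,\dots,u_m$. Let $\chi_k$ indicate that nobody picks $k$ in this equilibrium. Then

$$\sum_k\mathbb E\{W_k\mathbf 1_{G_k}\}\le\mathrm{SW}+\sum_k\mathbb E\{W_k\mathbf 1_{G_k}\chi_k\}. \tag{5}$$

We charge the last sum to the players. A leader $i$ can deviate to $b_i$, so the term $k=b_i$ is at most $u_i$. It can also deviate to its auxiliary strategy $\alpha_i$, so the terms $k\in\mathcal A_i\setminus\mathcal D$ total at most $u_i$.

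For a follower $j$, each $k\in\mathcal A_j\setminus\mathcal D$ has $c_{jk}=1$. Almost surely, $j$ picks $*$ only when all these rewards are at most $3\beta$. Hence, with probability at least $2/3$, none of them exceeds $4\beta$. Let $j$ deviate in the silent game by picking $k$ whenever it is the only resource of $\mathcal A_j\setminus\mathcal D$ whose reward exceeds $4\beta$. By independence,

$$u_j\ge\frac23\sum_{k\in\mathcal A_j\setminus\mathcal D}\mathbb E\{W_k\mathbf 1_{G_k}\}\Pr\{\text{no opponent picks }k\}\ge\frac23\sum_{k\in\mathcal A_j\setminus\mathcal D}\mathbb E\{W_k\mathbf 1_{G_k}\chi_k\}.$$

The last sum in (5) is therefore at most $2\sum_iu_i=2\,\mathrm{SW}$. Substituting in (4) proves the lemma. ∎

*Proof of Theorem 1:* If Lemma 3 does not apply, Lemma 4 gives $\mathrm{OPT}\le\frac34\mathrm{OPT}+3\,\mathrm{SW}$, which is statement 1. The final claim follows because the silent game has an equilibrium. ∎

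### E. Overlapping observations

**Corollary 1.** *Let the rewards be independent and finitely supported. Let each player observe an arbitrary set of them, subject to no reward having exactly two observers. Then two rounds of private messages have an equilibrium with welfare at least $\mathrm{OPT}/12$.*

*Proof:* We use the standard majority device. In the first round, each reward with at least three observers is reported by its observers to everyone. Every other player adopts the majority report. A single deviator cannot change any adopted value, so these rewards become commonly observed. For each of their finitely many realizations, continue with the equilibrium of Theorem 1. ∎

## IV. Public Rankings

A *class* is a non-empty set of identically distributed rewards contained in one $\mathcal A_i$ with $i\ge1$. When there are few classes, a simpler protocol approaches the best possible constant.

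**Theorem 2.** *In the game of Section II, suppose that $\mathcal A_1\cup\dots\cup\mathcal A_m$ is partitioned into $L\le4m$ classes. Then one round of public messages has an equilibrium with*

$$\mathrm{SW}\ge\frac12\Big(1-\frac12\sqrt{\frac Lm}\Big)^2\,\mathrm{OPT}.$$

*Proof:* The observer of each class announces an ordered list of its resources. An invalid message is read as a fixed list. We call a place in a list a *position*, and we also regard each resource of $\mathcal A_0$ as a position.

Define the *position game* as follows. Each player sees the sorted rewards of each of its classes and picks a position. The rewards of a class fill its positions in decreasing order, with one exception. If the observer picks a position in that class, the largest reward moves there, and the others keep their relative order.

**Lemma 5.** *The position game has an equilibrium, which yields an equilibrium of the game with public lists.*

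*Proof:* Let $V_z$ be the reward at position $z$. A strategy of player $i$ affects the utilities only through the numbers $\Pr\{i\text{ picks }z'\}$ and $\mathbb E\{V_z\mathbf 1_{\{i\text{ picks }z'\}}\}$, where $z$ ranges over the positions of its classes. These vectors form a convex set, which is compact as in Lemma 1. The utilities are continuous, and they are affine in each player's vector. Kakutani's theorem gives an equilibrium.

To implement it, each player breaks ties among its rewards uniformly at random, announces the resulting lists, and picks the resource at its chosen position. Since the rewards in a class are i.i.d., the lists are uniformly distributed and independent of all sorted rewards and chosen positions.

Hence, a deviator learns nothing about the value of any position from the opponents' lists. Its own lists do not change the positions they pick. A position outside its classes is worth exactly what it is worth in the position game. A position in one of its classes is worth at most that, because the position game already places the largest reward of the class there. ∎

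Number the classes $1,\dots,L$, and treat $\mathcal A_0$ as class $0$. Let $M_g(x)$ be the number of rewards in class $g$ that exceed $x$. For real $s\ge0$, define

$$\Psi_g(s)=\int_0^\infty\mathbb E\{\min\{M_g(x),s\}\}\,dx.$$

For integer $s$, this is the expected sum of the $s$ largest rewards in the class, or of all of them if there are fewer. The function is linear between consecutive integers.

We now apply the deviation argument of [4]. Take non-negative integers $s_0,\dots,s_L$ with sum at most $m$. Assign distinct players to the $s_0$ best resources of $\mathcal A_0$ and to the first $s_g$ positions of each class $g\ge1$, as far as these exist. Each of the $s_g$ largest rewards of a class is either picked by its observer or lies in an assigned position.

A player can keep its lists and move to its assigned position. It then earns the whole reward there whenever nobody picks that position in equilibrium. The rewards that are picked total SW in expectation, and the deviations earn at most SW. Hence,

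$$\sum_{g=0}^L\Psi_g(s_g)\le2\,\mathrm{SW}. \tag{6}$$

A non-negative real vector with sum at most $m$ is an average of integer vectors with sum at most $m$, each obtained by rounding its entries up or down. Thus, (6) also holds for real $s_g$. The following lemma completes the proof.

**Lemma 6.** *Let $\varepsilon=\frac12\sqrt{L/m}\le1$. There are real $s_g\ge0$ with $\sum_gs_g\le m$ and $\sum_g\Psi_g(s_g)\ge(1-\varepsilon)^2\,\mathrm{OPT}$.*

*Proof:* See Appendix B. ∎

## V. The Limits of Communication

The second part of the next theorem is the standard example for equal sharing, included for comparison.

**Theorem 3.** *Fix $m\ge2$ and $\delta>0$.*

1. *There is an instance with i.i.d. rewards, all observed only by player 1, in which every strategy profile of the silent game has welfare at most $(\frac1m+\delta)\,\mathrm{OPT}$.*
2. *There is an instance with deterministic rewards in which every equilibrium of every protocol has welfare at most $(\frac m{2m-1}+\delta)\,\mathrm{OPT}$.*
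3. *There is an instance with correlated rewards, all observed only by player 1, in which every equilibrium of every protocol has welfare at most $(\frac2{m+1}+\delta)\,\mathrm{OPT}$.*

*Proof:* For part 1, let the rewards be Bernoulli with mean $n^{-1/2}$. Silent players obtain at most $1+(m-1)n^{-1/2}$, while $\mathrm{OPT}\to m$ as $n\to\infty$.

For part 2, take one reward equal to $m+\eta$ and $m-1$ rewards equal to $1$, with $\eta>0$. Picking the first resource is strictly dominant. The ratio is $(m+\eta)/(2m-1+\eta)$, and we let $\eta\to0$.

For part 3, fix $h>2$ and take $B$ blocks of $m$ resources. Each block has a designated *head*. One uniformly random block is *active*. Its head has reward $h$, and its other resources have reward $1$. All remaining rewards are zero, so $\mathrm{OPT}=h+m-1$. Let $\gamma=(m-1)/B$, and fix any equilibrium of any protocol.

Player 1 can communicate as if an independently drawn block were active, and then pick the true active head. The opponents' choices are then independent of the active block, so this earns at least $h(1-\gamma)$. Let $G$ be the event that player 1 is alone on the active head in equilibrium. Outside $G$, it earns at most $h/2$. Hence, $\Pr\{G^c\}\le2\gamma$.

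For $j\ne1$, let $\rho_j$ be the probability that $G$ occurs and $j$ picks a resource of the active block. Player $j$ can switch to the head of whichever block it was going to use. This gains at least $h/2-1$ on the event just described. It changes nothing on the rest of $G$, and it loses at most $1$ on $G^c$. Hence, $(h/2-1)\rho_j\le2\gamma$.

It follows that $\mathrm{SW}\le h+\sum_{j\ne1}(\rho_j+2\gamma)$, which tends to $h$ as $B\to\infty$, uniformly over protocols and equilibria. Taking $h$ close to $2$ and then $B$ large proves the claim. ∎

The order $1/m$ in parts 1 and 3 is exact. In an equilibrium of the silent game, let each player $i$ deviate to the largest reward in $\mathcal A_i\cup\mathcal A_0$, with ties broken by index. The largest reward overall is either collected in equilibrium or earned in full by one of these deviations. Hence, $2\,\mathrm{SW}\ge\mathbb E\{\max_kW_k\}\ge\mathrm{OPT}/m$. This argument does not use independence of the observed rewards.

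## VI. Conclusions

With independent rewards, each observed by one player, by all, or by none, one round of unverifiable messages improves the worst-case welfare of the best equilibrium from order $1/m$ of the pooled-information optimum to a constant fraction. With correlated rewards, the order remains $1/m$ under every protocol.

We have not determined the best constant for arbitrary independent distributions. It lies between $1/12$ and $1/2$, and Theorem 1 improves on the silent guarantee $1/(2m)$ only when $m>6$. The equilibria are exact but not strict, since senders are indifferent among several messages, and we give no efficient algorithm for finding them. For $m\ge3$, rewards with exactly two observers remain an open case, because a disagreement between two reports does not identify the liar.

## Appendix A: Proof of Lemma 2

*Selection probabilities.* Let $\xi_k=r_k/\sum_{l\in\mathcal H}r_l$ for $k\in\mathcal H$, and let $\xi_k=0$ otherwise. For $k\in\mathcal H$, notice that $0<\xi_k\le r_k\le1/4$. For $k\in\mathcal H$ and $a\in\mathcal A_i$, define

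$$\kappa_k(a)=\frac{\xi_k\mathbf 1_{\{k\ne a\}}}{1-\xi_a},\qquad \bar\kappa_k=\mathbb E\{\kappa_k(\alpha_i)\mid\alpha_i\in\mathcal A_i\},\qquad \kappa_k(b_i)=\bar\kappa_k.$$

If the conditioning event has probability zero, take $\bar\kappa_k=\xi_k$. For every value of $\alpha_i$, the numbers $\kappa_k(\alpha_i)$ sum to one. By (2),

$$\tfrac12\xi_k\le\bar\kappa_k\le\tfrac43\xi_k,\qquad \kappa_k(\alpha_i)\le\tfrac43\xi_k\le\tfrac83\bar\kappa_k. \tag{7}$$

We abbreviate $\kappa_k(\alpha_i)$ to $\kappa_k$.

*Construction.* Let $\sigma$ record $\alpha_i$ and, if $\alpha_i\in\mathcal A_i$, the reward $W_{\alpha_i}$. Since player $i$ uses a threshold strategy, $\sigma$ imposes a separate upper bound, weak or strict, on each other reward in $\mathcal A_i$. Given $\sigma$, these rewards are therefore independent. Moreover,

$$\Pr\{W_k>4\beta\mid\sigma\}\le\pi_k\quad\text{for }k\in\mathcal H\setminus\{\alpha_i\}. \tag{8}$$

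For such $k$, let $Q_k$ be the quantile function of $W_k$ given $\sigma$. By randomizing at atoms, player $i$ can write $W_k=Q_k(U_k)$, where the $U_k$ are independent and uniform on $[0,1]$ given $\sigma$.

Let $\lambda_k\in[0,1]$ be constants to be chosen below. Independently for each $k$, set $U'_k=U_k$ with probability $\lambda_k$, and otherwise let $U'_k$ be a fresh uniform variable. Using the weighted sampling rule of [16], define

$$K=\arg\max_{k\in\mathcal H\setminus\{\alpha_i\}}(U'_k)^{1/\kappa_k}.$$

For every choice of the $\lambda_k$, the $U'_k$ are independent and uniform given $\sigma$. Hence, for $k\in\mathcal H\setminus\{\alpha_i\}$,

$$\Pr\{K=k\mid\sigma,U'_k=u\}=u^{1/\kappa_k-1},\qquad \Pr\{K=k\mid\sigma\}=\kappa_k. \tag{9}$$

*Parts 1 and 2.* Part 1 holds by construction. By (9), the probability of $K=k$ is $\bar\kappa_k>0$ both given $\alpha_i\in\mathcal A_i$ and given $\alpha_i=b_i$. This proves part 2.

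*Part 4.* We claim that, for $l\in\mathcal A_i\setminus\{k\}$,

$$\mathbb E\{W_l\mathbf 1_{\{K=k\}}\mid\sigma\}\le\kappa_k\,\mathbb E\{W_l\mid\sigma\}.$$

If $l=\alpha_i$ or $l\notin\mathcal H$, then $W_l$ and $K$ are independent given $\sigma$, and equality holds. Otherwise, $W_l$ is non-decreasing in $U_l$, while $\Pr\{K=k\mid\sigma,U_l\}$ is non-increasing in $U_l$. The claim then follows from Chebyshev's integral inequality. Multiplying by $\phi(\alpha_i)$, taking expectations, and using (7) proves part 4.

*Part 3.* Let $T_k=\mathbb E\{W_k\mathbf 1_{\{K=k\}}\}$. This is an affine function of $\lambda_k$ and does not depend on $\lambda_l$ for $l\ne k$. It suffices to show that its range contains $3\beta\bar\kappa_k$.

At $\lambda_k=0$, (7) and (1) give

$$T_k=\mathbb E\{W_k\kappa_k\}\le\tfrac83\bar\kappa_k\,\mathbb E\{W_k\mathbf 1_{\{\alpha_i\ne k\}}\}\le\tfrac83\beta\bar\kappa_k.$$

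Now let $\lambda_k=1$. Notice that $\pi_k>0$, since $r_k>0$. Fix $\sigma$ with $\alpha_i\ne k$, and write $v_k(\sigma)=\mathbb E\{W_k\mathbf 1_{\{W_k>4\beta\}}\mid\sigma\}$. By (9),

$$\begin{aligned}\mathbb E\{W_k\mathbf 1_{\{K=k\}}\mid\sigma\}&\ge\int_{1-\pi_k}^1Q_k(u)\,u^{1/\kappa_k-1}\,du\\&\ge_{(a)}\frac1{\pi_k}\Big(\int_{1-\pi_k}^1Q_k(u)\,du\Big)\,\kappa_k\big(1-(1-\pi_k)^{1/\kappa_k}\big)\\&\ge_{(b)}v_k(\sigma)\,\frac{\kappa_k}{\kappa_k+\pi_k}\\&\ge_{(c)}\frac34\,v_k(\sigma)\,\frac{\bar\kappa_k}{\xi_k+\pi_k}.\end{aligned}$$

Here, (a) is Chebyshev's integral inequality. Step (b) follows from (8) and $(1-\pi_k)^{1/\kappa_k}\le e^{-\pi_k/\kappa_k}\le\kappa_k/(\kappa_k+\pi_k)$. For (c), use $\kappa_k\ge\xi_k\ge\frac34\bar\kappa_k$ when $\alpha_i\in\mathcal A_i$, and $\kappa_k=\bar\kappa_k\le\frac43\xi_k$ when $\alpha_i=b_i$.

Taking expectations over $\{\alpha_i\ne k\}$ and using $\xi_k+\pi_k\le r_k+\pi_k=v_k/(4\beta)$ gives $T_k\ge3\beta\bar\kappa_k$. Hence, each $\lambda_k$ can be chosen so that $T_k=3\beta\bar\kappa_k$. ∎

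## Appendix B: Proof of Lemma 6

If $L=0$, take $s_0=m$. Otherwise, let $R_g$ be the number of resources of class $g$ in an optimal set, and let $\bar R_g=\mathbb E\{R_g\}$. Then $\sum_g\bar R_g\le m$, and

$$\mathrm{OPT}=\sum_g\int_0^\infty\mathbb E\{\min\{M_g(x),R_g\}\}\,dx\le\sum_g\int_0^\infty\min\{\mathbb E\{M_g(x)\},\bar R_g\}\,dx. \tag{10}$$

Set $s_0=(1-\varepsilon)\bar R_0$ and $s_g=(1-\varepsilon)\bar R_g+1/(4\varepsilon)$ for $g\ge1$. Since $L=4\varepsilon^2m$, these numbers sum to at most $m$. Fix $g$ and $x$, and let $\mu=(1-\varepsilon)\min\{\mathbb E\{M_g(x)\},\bar R_g\}$. By (10), it suffices to prove that

$$\mathbb E\{\min\{M_g(x),s_g\}\}\ge(1-\varepsilon)\mu.$$

For $g=0$, this holds because $M_0(x)$ is deterministic. For $g\ge1$, independent thinning produces a binomial variable $M'\le M_g(x)$ with mean $\mu$ and variance at most $\mu$. Since $s_g\ge\mu+1/(4\varepsilon)$ and $(y-1/(4\varepsilon))^+\le\varepsilon y^2$ for all real $y$,

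$$\mathbb E\{\min\{M',s_g\}\}=\mu-\mathbb E\{(M'-s_g)^+\}\ge\mu-\varepsilon\,\mathbb E\{(M'-\mu)^2\}\ge(1-\varepsilon)\mu.\qquad∎$$
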